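\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\wce}{wce}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Ric}{Ric}

\begin{document}

\title[A short proof of optimal Monte Carlo rates]{A short proof of almost optimal Monte Carlo rates on closed manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Any finite set of points with covering radius $\rho$ on a closed $d$-dimensional Riemannian manifold admits nonnegative weights whose worst case integration error in the Sobolev space $H^s_p$ is $O(\rho^s)$, for $1\leq p\leq\infty$ and $s>d/p$. This theorem of Ehler, Gr\"af, and Oates implies that re-weighted random points are optimal up to a logarithmic factor. We give a short proof that needs neither Marcinkiewicz--Zygmund inequalities nor exact cubatures nor localized spectral kernels. The weights are the volumes of the Voronoi cells, corrected by a Neumann series. The required kernel estimates follow from the classical Harnack inequality for the heat equation, whose proof is included. As a by-product, the constant depends on the manifold only through its dimension and a lower bound on its Ricci curvature.
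\end{abstract}

\maketitle

\section{Introduction}
In statistics and numerical analysis, one often has to integrate functions that are known only at points one did not choose. For a closed $d$-dimensional Riemannian manifold $\M$ with normalized Riemannian measure $\mu$ and given points $\{x_j\}_{j=1}^n\subset\M$, the task is then to find weights such that
\begin{equation}\label{eq:rule}
\sum_{j=1}^n w_jf(x_j)
\end{equation}
is close to $\int_{\M}f\dd\mu$ for all $f$ in a smoothness class. Independent samples with $w_j=1/n$ are limited to the Monte Carlo rate $n^{-1/2}$, whereas weights adapted to the sample can exploit smoothness, cf.~\cite{Briol}. Ehler, Gr\"af, and Oates \cite[Theorem 3.1]{EGO} proved that any points with covering radius $\rho_n$ admit \emph{nonnegative} weights for which the worst case error of \eqref{eq:rule} in $H^s_p(\M)$ is $O(\rho_n^s)$, where $1\leq p\leq\infty$ and $s>d/p$. For random points, this gives the rate $(\log(n)/n)^{s/d}$. See \cite{SGL} for a recent application to matrix manifolds.

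The proof in \cite{EGO} passes to a well-separated subset of the points and then combines two substantial results. The first, from \cite{FM}, see also \cite{MNW} for the sphere, provides positive weights that integrate all eigenfunctions of the Laplacian up to a frequency of order $1/\rho_n$ exactly. It rests on Gaussian bounds for the heat kernel and its gradient, Marcinkiewicz--Zygmund inequalities, and a duality argument. The second, from \cite{BCCGST}, turns exactness into an error bound by means of localization estimates for the dyadic pieces of the Bessel kernel. The approach of \cite{Mhaskar} to more general spaces is also based on eigenfunctions and localized kernels.

Later work reaches parts of the result by other routes. For $1<p<\infty$, it is shown in \cite{KS}, through charts and moving least squares, that the covering radius can be replaced by an average distance to the points. This removes the logarithm, but it does not control the signs of the weights and excludes $p=1$ and $p=\infty$. In \cite{NSU}, positive weights for random points in reproducing kernel Hilbert spaces are obtained from an $L_1$-discretization theorem and duality. Here, this concerns $p=2$ and does not address arbitrary point sets.

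The purpose of this note is to prove the full theorem directly. Let $Q$ replace the value of a function by its value at the nearest point $x_j$, and let $R$ be a high order difference of the heat semigroup at a time of order $\rho_n^2$. With $T:=(I-Q)(I-R)$, we have
\begin{equation}\label{eq:identity}
(I-T)f=Qf+(I-Q)Rf.
\end{equation}
Since $I-R$ is smoothing, $T$ has small norm on $L_1$. We apply $(I-T)^{-1}$ and integrate. The left side becomes the integral of $f$, the term $Qf$ becomes a sum \eqref{eq:rule}, and the last term is $O(\rho_n^s)$. The weights are nonnegative because $(I-T)^{-1}$ is close to the identity on $L_1$.

The ingredients are classical. Inverting a nearest point approximation by a Neumann series is the Voronoi method of Feichtinger and Gr\"ochenig for band-limited functions \cite{FG}, see \cite{FP} for manifolds and \cite{FoGo} for integration in multiresolution spaces. Exact cubatures with weights comparable to cell volumes appear in \cite{PG} and \cite[Theorem 4.4]{CKP}. The formula that we use for $Rf$ belongs to the theory of Marchaud derivatives and fractional powers, cf.~\cite{BBW}, and the Harnack inequality is due to Li and Yau \cite{LY}. Our contribution is to run the Neumann series on all of $L_1$, with no space of band-limited functions being reproduced, and to observe that the Harnack inequality then suffices.

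First, we state the Harnack inequality and derive the bound by the covering radius. Second, we deduce the rates for random points from a union bound. Finally, we recall the proof of the Harnack inequality, so that the note relies on textbook facts only.

\section{Preliminaries}
Throughout, $\M$ is a smooth, connected, closed Riemannian manifold of dimension $d\geq1$ with geodesic distance $\dist$, and $\mu$ is its Riemannian measure scaled to $\mu(\M)=1$. We write $\|\cdot\|_p$ for the norm of $L_p=L_p(\M,\mu)$. By compactness, there is $\kappa\geq0$ with $\Ric\geq-\kappa$. For a normed space $\mathcal{H}$ of continuous functions on $\M$, the worst case error of \eqref{eq:rule} is
\begin{equation*}
\wce(\{(x_j,w_j)\}_{j=1}^n,\mathcal{H}):=\sup_{\|f\|_{\mathcal{H}}\leq1}\Big|\int_{\M}f\dd\mu-\sum_{j=1}^nw_jf(x_j)\Big|.
\end{equation*}

Let $\{\varphi_\ell\}_{\ell=0}^\infty$ be a real orthonormal basis of eigenfunctions of the Laplace--Beltrami operator, $\Delta\varphi_\ell=-\lambda_\ell\varphi_\ell$, with $\varphi_0\equiv1$, and denote the Fourier coefficients of a distribution $f$ by $\hat f(\ell)$. For $t>0$, the heat kernel $h_t(x,z)=\sum_\ell e^{-t\lambda_\ell}\varphi_\ell(x)\varphi_\ell(z)$ is smooth, positive, and symmetric, and it has integral one in each variable. Therefore, the operators
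\begin{equation*}
P_tg(x):=e^{-t}\int_{\M}h_t(x,z)g(z)\dd\mu(z),\qquad t>0,
\end{equation*}
map $L_1$ into $C(\M)$ and are contractions on every $L_p$. They multiply $\hat g(\ell)$ by $e^{-t(1+\lambda_\ell)}$, so that $P_tP_u=P_{t+u}$.

We shall need only one further property of the heat kernel:
\begin{proposition}[Harnack inequality, \cite{LY}]\label{prop:harnack}
For every real $N>d$, there is $c\geq N$, depending only on $d$, $N$, and $\kappa$, such that, for all $x,y,z\in\M$ and $u,\tau>0$,
\begin{equation}\label{eq:harnack}
h_u(x,z)\leq\Big(1+\frac{\tau}{u}\Big)^{N/2}\exp\Big(c\,\frac{\dist(x,y)^2}{\tau}+c\tau\Big)\,h_{u+\tau}(y,z).
\end{equation}
\end{proposition}
The standard proof by the maximum principle is reproduced in Section \ref{sec:harnack}.

\section{Bounding the worst case error with corrected Voronoi weights}
For $1\leq p\leq\infty$ and $s>0$, a distribution $f$ belongs to the Sobolev space $H^s_p(\M)$ if there is $g\in L_p$ with $\hat g(\ell)=(1+\lambda_\ell)^{s/2}\hat f(\ell)$ for all $\ell$. We then write $g=(I-\Delta)^{s/2}f$ and $\|f\|_{H^s_p}:=\|g\|_p$. For $s>d/p$, this space embeds continuously into $C(\M)$, as we shall also see in the proof of Lemma \ref{lem:difference}.

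Given points $\{x_j\}_{j=1}^n\subset\M$, we consider their covering radius and the smallest error achievable with nonnegative weights,
\begin{equation*}
\rho_n:=\max_{x\in\M}\min_{j}\dist(x,x_j)>0,\qquad
W_n:=\min_{w_1,\ldots,w_n\geq0}\wce(\{(x_j,w_j)\}_{j=1}^n,H^s_p(\M)).
\end{equation*}
The minimum exists because it is the distance, in the dual space, from the integral to the closed finite-dimensional cone generated by the point evaluations. Assigning each $x\in\M$ to the nearest $x_j$, with ties resolved by the smallest index, partitions $\M$ into Borel sets $V_1,\ldots,V_n$, the Voronoi cells.

\begin{theorem}\label{th:main}
Let $1\leq p\leq\infty$ and $s>d/p$. For any points $\{x_j\}_{j=1}^n\subset\M$, there are weights with
\begin{equation}\label{eq:weights}
\tfrac12\mu(V_j)\leq w_j\leq\tfrac32\mu(V_j),\qquad\sum_{j=1}^nw_j=1,
\end{equation}
such that
\begin{equation}\label{eq:main}
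\wce(\{(x_j,w_j)\}_{j=1}^n,H^s_p(\M))\lesssim\rho_n^s.
\end{equation}
In particular, $W_n\lesssim\rho_n^s$.
\end{theorem}
The constants depend only on $\M$, $s$, and $p$. The last assertion is \cite[Theorem 3.1]{EGO}.

To prepare the proof, we abbreviate $\rho:=\rho_n$ and $\sigma:=s/2$. We fix an integer $m>\sigma$ and a real number $N>d$ with $N/(2p)<\sigma$, which is possible since $s>d/p$. Let $c\geq N>1$ be as in \eqref{eq:harnack}. Put $\pi(x):=x_j$ for $x\in V_j$, so that $\dist(x,\pi(x))\leq\rho$, and define
\begin{equation*}
Qf:=f\circ\pi=\sum_{j=1}^nf(x_j)\mathbf{1}_{V_j},\qquad f\in C(\M).
\end{equation*}
The Harnack inequality controls the action of $Q$ on smoothed functions:

\begin{lemma}\label{lem:sampling}
For $u>0$ and $\sqrt t\geq2c\rho$, we have
\begin{align}
\|QP_ug\|_p&\leq e^{c(1+\rho^2)}e^{-u}\Big(1+\frac{\rho^2}{u}\Big)^{N/(2p)}\|g\|_p,&&g\in L_p,\label{eq:stable}\\
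\|(I-Q)P_tg\|_1&\leq\frac{6c\rho}{\sqrt t}\,\|g\|_1,&&g\in L_1.\label{eq:small}
\end{align}
\end{lemma}
\begin{proof}
For $p=\infty$, \eqref{eq:stable} is clear. For $p<\infty$, Jensen's inequality and \eqref{eq:harnack} with $\tau=\rho^2$ give
\begin{align*}
|e^uP_ug(\pi(x))|^p&\leq\int_{\M}h_u(\pi(x),z)|g(z)|^p\dd\mu(z)\\
&\leq e^{c(1+\rho^2)}\Big(1+\frac{\rho^2}{u}\Big)^{N/2}\int_{\M}h_{u+\rho^2}(x,z)|g(z)|^p\dd\mu(z).
\end{align*}
Integration over $x$ yields \eqref{eq:stable}.

For \eqref{eq:small}, put $\theta:=2c\rho/\sqrt t\leq1$ and $\tau:=\rho\sqrt t\leq t/2$. If $u\geq t/2$ and $\dist(x,y)\leq\rho$, then the factor in front of $h_{u+\tau}$ in \eqref{eq:harnack} is at most
\begin{equation*}
\exp\Big(\frac{N\tau}{t}+\frac{c\rho^2}{\tau}+c\tau\Big)\leq e^{\theta(1+t)}=:\beta.
\end{equation*}
Taking $u=t-\tau$ and $u=t$, we see that both $h_t(x,z)$ and $h_t(\pi(x),z)$ lie between $\beta^{-1}h_{t-\tau}(x,z)$ and $\beta h_{t+\tau}(x,z)$. Hence, for every $z\in\M$,
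\begin{equation*}
\int_{\M}|h_t(x,z)-h_t(\pi(x),z)|\dd\mu(x)\leq\beta-\beta^{-1}=2\sinh(\theta(1+t))\leq\theta e^{1+t},
\end{equation*}
where the last step uses the convexity of $\sinh$ on $[0,\infty)$. We multiply by $e^{-t}|g(z)|$ and integrate over $z$. Since $e\theta\leq6c\rho/\sqrt t$, this proves \eqref{eq:small}.
\end{proof}

The smoothness of $f$ enters through a Marchaud type formula, which does not involve the points:

\begin{lemma}\label{lem:difference}
There is a function $k:(0,\infty)\to\R$, depending only on $\sigma$ and $m$, with
\begin{equation*}
K:=\int_0^\infty|k(u)|\Big(1+\frac1u\Big)^{N/(2p)}\dd u<\infty,
\end{equation*}
such that, for all $t>0$ and $f\in H^s_p(\M)$ with $g=(I-\Delta)^{\sigma}f$,
\begin{equation}\label{eq:marchaud}
(I-P_t)^mf=t^{\sigma}\int_0^\infty k(u)P_{tu}g\dd u.
\end{equation}
The integral converges absolutely in $C(\M)$.
\end{lemma}
\begin{proof}
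The estimate \eqref{eq:stable} for a single point $x$, whose covering radius is at most $\diam\M$, gives $|P_ug(x)|\lesssim e^{-u}(1+1/u)^{N/(2p)}\|g\|_p$ uniformly in $x$. Since $N/(2p)<\sigma$, the integral
\begin{equation*}
\frac1{\Gamma(\sigma)}\int_0^\infty u^{\sigma-1}P_ug\dd u
\end{equation*}
converges absolutely in $C(\M)$, with norm $\lesssim\|g\|_p$. Its Fourier coefficients are $(1+\lambda_\ell)^{-\sigma}\hat g(\ell)$, so that it equals $f$. The semigroup property and a change of variables lead to
\begin{equation*}
P_t^if=\frac{t^\sigma}{\Gamma(\sigma)}\int_i^\infty(u-i)^{\sigma-1}P_{tu}g\dd u,\qquad i=0,\ldots,m.
\end{equation*}
By the binomial theorem, \eqref{eq:marchaud} holds with
\begin{equation*}
k(u):=\frac1{\Gamma(\sigma)}\sum_{0\leq i\leq m,\ i<u}(-1)^i\binom mi(u-i)^{\sigma-1}.
\end{equation*}
This function is locally integrable and equals $u^{\sigma-1}/\Gamma(\sigma)$ on $(0,1)$. For $u\geq m+1$, it is an $m$-th difference of $u^{\sigma-1}/\Gamma(\sigma)$, hence $O(u^{\sigma-1-m})$ by the mean value theorem. Thus, $N/(2p)<\sigma<m$ implies $K<\infty$.
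\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Choose $t$ by $\sqrt t=18\cdot2^mc\rho$, and put $R:=(I-P_t)^m$ and
\begin{equation*}
T:=(I-Q)(I-R)=(I-Q)P_t\sum_{i=0}^{m-1}(I-P_t)^i.
\end{equation*}
The sum has norm at most $2^m$ on $L_1$. According to \eqref{eq:small}, $T$ is a well-defined operator on $L_1$ of norm at most $1/3$. Therefore, the linear functional
\begin{equation*}
\Lambda(\phi):=\int_{\M}(I-T)^{-1}\phi\dd\mu=\sum_{i=0}^\infty\int_{\M}T^i\phi\dd\mu
\end{equation*}
satisfies
\begin{equation}\label{eq:Lambda}
\Big|\Lambda(\phi)-\int_{\M}\phi\dd\mu\Big|\leq\tfrac12\|\phi\|_1,\qquad\phi\in L_1.
\end{equation}
We define the weights by
\begin{equation}\label{eq:def weights}
w_j:=\Lambda(\mathbf{1}_{V_j}),\qquad j=1,\ldots,n.
\end{equation}
The inequalities in \eqref{eq:weights} follow from \eqref{eq:Lambda}. Since $T$ annihilates constants, we also have $\sum_jw_j=\Lambda(1)=1$.

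Now let $f\in H^s_p(\M)$ and $g=(I-\Delta)^\sigma f$. Applying $\Lambda$ to the identity \eqref{eq:identity}, that is, to $(I-T)f=Qf+(I-Q)Rf$, we obtain
\begin{equation*}
\int_{\M}f\dd\mu-\sum_{j=1}^nw_jf(x_j)=\Lambda\big((I-Q)Rf\big).
\end{equation*}
By \eqref{eq:Lambda}, we have $|\Lambda(\phi)|\leq\frac32\|\phi\|_1\leq\frac32\|\phi\|_p$. Inserting \eqref{eq:marchaud} and using \eqref{eq:stable} with $\rho^2\leq t$ yields
\begin{align}
\big|\Lambda\big((I-Q)Rf\big)\big|&\leq\tfrac32\,t^\sigma\int_0^\infty|k(u)|\big(\|P_{tu}g\|_p+\|QP_{tu}g\|_p\big)\dd u\notag\\
&\leq3Ke^{c(1+\rho^2)}\,(18\cdot2^mc)^s\,\rho^s\,\|f\|_{H^s_p}.\label{eq:explicit}
\end{align}
Since $\rho\leq\diam\M$, this is \eqref{eq:main}.
\end{proof}

\begin{remark}
The constant in $W_n\lesssim\rho_n^s$ can be chosen to depend only on $d$, $\kappa$, $s$, and $p$. For $\rho_n\leq1$, this is visible in \eqref{eq:explicit}. For $\rho_n>1$, the zero weights give $W_n\leq1\leq\rho_n^s$, because $|\int_{\M}f\dd\mu|=|\hat g(0)|\leq\|g\|_p$.
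\end{remark}

By compactness, there is $b>0$ such that the open geodesic balls satisfy
\begin{equation}\label{eq:volume}
\mu(B(x,\varepsilon))\geq b\,\varepsilon^d,\qquad x\in\M,\quad0<\varepsilon\leq\diam\M.
\end{equation}
This volume bound has not been used so far.

\begin{remark}
It is observed in \cite[Remark 3.3]{EGO} that \eqref{eq:main} can be achieved with each weight either zero or $\gtrsim\rho_n^d$. To recover this, apply Theorem \ref{th:main} to a maximal subset of the points with mutual distances at least $\rho_n$. Its covering radius is at most $2\rho_n$, and each of its Voronoi cells contains a ball of radius $\rho_n/2$. The claim then follows from \eqref{eq:weights} and \eqref{eq:volume}.
\end{remark}

\section{Consequences for independent samples}
No choice of $n$ points and weights has a worst case error of smaller order than $n^{-s/d}$, cf.~\cite{BCCGST}. That random points come within a logarithmic factor of this rate is the content of \cite[Corollaries 4.1 and 4.3]{EGO}, which invoke the results of \cite{RS} on random covering radii. Only the elementary upper bound is needed, and we include the usual argument.

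\begin{corollary}\label{cor:random}
Let $1\leq p\leq\infty$, $s>d/p$, and $n\geq2$, and let $x_1,\ldots,x_n$ be independent samples from $\mu$. There is a constant $C$ such that
\begin{equation}\label{eq:tail}
\mathbb{P}\Big(W_n\geq C\big(\tfrac{r\log(n)}{n}\big)^{s/d}\Big)\leq2^{d+1}n^{1-r},\qquad r\geq1.
\end{equation}
Moreover, for every $q>0$,
\begin{equation}\label{eq:moments}
\big(\mathbb{E}[W_n^q]\big)^{1/q}\lesssim n^{-s/d}\log(n)^{s/d}.
\end{equation}
\end{corollary}
Here, $C$ depends only on $\M$, $s$, and $p$, and the constant in \eqref{eq:moments} also depends on $q$. Note that $W_n$ is measurable, being the infimum over rational weights of lower semicontinuous functions of the points.

\begin{proof}
Let $0<\varepsilon\leq\diam\M$ and $a:=b(\varepsilon/2)^d$, and choose a maximal set $Z\subset\M$ with mutual distances at least $\varepsilon/2$. The balls $B(z,\varepsilon/4)$, $z\in Z$, are disjoint, so that \eqref{eq:volume} gives $\#Z\leq2^d/a$. The balls $B(z,\varepsilon/2)$ cover $\M$ and have measure at least $a$. If $\rho_n\geq\varepsilon$, then one of them contains no sample. Hence,
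\begin{equation*}
\mathbb{P}(\rho_n\geq\varepsilon)\leq2^da^{-1}e^{-na},
\end{equation*}
and this holds trivially for $\varepsilon>\diam\M$ as well. Put $Y_n:=nb(\rho_n/2)^d/\log(n)$. The choice $a=r\log(n)/n$ leads to
\begin{equation*}
\mathbb{P}(Y_n\geq r)\leq2^{d+1}n^{1-r}\leq2^{d+2-r},\qquad r\geq1.
\end{equation*}
In particular, each moment of $Y_n$ is bounded uniformly in $n$. Theorem \ref{th:main} states that $W_n\leq C(Y_n\log(n)/n)^{s/d}$, which implies \eqref{eq:tail} and \eqref{eq:moments}.
\end{proof}

\begin{remark}
The sampling distribution enters only through \eqref{eq:volume}, so that it may be any probability measure whose density with respect to $\mu$ has a positive lower bound. Dropping the constraints $w_j\geq0$ can only decrease $W_n$. Thus, the bounds also hold for the unconstrained optimal weights, which for $p=2$ are those of Bayesian Monte Carlo, cf.~\cite[Section 5]{EGO}.
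\end{remark}

\section{Verifying the Harnack inequality on closed manifolds}\label{sec:harnack}
Nothing in this section is new. We recall the argument of \cite{LY}, which is brief on a closed manifold because no cut-off functions are needed.

\begin{proof}[Proof of Proposition \ref{prop:harnack}]
Put $\alpha:=N/d>1$ and $\gamma:=d\alpha^2\kappa/(2\alpha-2)$. For fixed $z\in\M$ and $\varepsilon>0$, the function $v(x,t):=\log h_{t+\varepsilon}(x,z)$ is smooth on $\M\times[0,\infty)$ and solves $\partial_tv=\Delta v+|\nabla v|^2$. Define
\begin{equation*}
G:=|\nabla v|^2-\alpha\,\partial_tv,\qquad\mathcal{L}:=\Delta+2\langle\nabla v,\nabla\,\cdot\,\rangle-\partial_t.
\end{equation*}
We have $\mathcal{L}\partial_tv=0$ and $-\alpha\Delta v=G+(\alpha-1)|\nabla v|^2$. Bochner's formula and $|\nabla^2v|^2\geq(\Delta v)^2/d$ therefore give
\begin{equation*}
\mathcal{L}G=2|\nabla^2v|^2+2\Ric(\nabla v,\nabla v)\geq\frac{2}{d\alpha^2}\big(G+(\alpha-1)|\nabla v|^2\big)^2-2\kappa|\nabla v|^2.
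\end{equation*}
Wherever $G\geq\gamma$, the mixed term of the square dominates $2\kappa|\nabla v|^2$, so that $\mathcal{L}G\geq2G^2/(d\alpha^2)$. Let $t_0>0$. If $F:=t(G-\gamma)$ has a positive maximum on $\M\times[0,t_0]$, then, at a point where it is attained,
\begin{equation*}
0\geq\mathcal{L}F=t\,\mathcal{L}G-(G-\gamma)\geq(G-\gamma)\Big(\frac{2F}{d\alpha^2}-1\Big).
\end{equation*}
We deduce $F\leq d\alpha^2/2$ everywhere, i.e., $G\leq\gamma+\alpha N/(2t)$.

Let $\eta:[u,u+\tau]\to\M$ be a shortest geodesic from $x$ to $y$ with constant speed $\omega=\dist(x,y)/\tau$. Then
\begin{equation*}
\frac{\mathrm{d}}{\mathrm{d}t}v(\eta(t),t)\geq\frac{|\nabla v|^2-G}{\alpha}-\omega|\nabla v|\geq-\frac{\alpha\omega^2}{4}-\frac{\gamma}{\alpha}-\frac{N}{2t}.
\end{equation*}
Integrating over $[u,u+\tau]$ and letting $\varepsilon\to0$ yields \eqref{eq:harnack} with $c=N+\gamma$.
\end{proof}

\section{Perspectives}
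Nonnegative weights of any prescribed order can be obtained as a small perturbation of the Voronoi volumes, and the geometry of $\M$ enters their analysis only through \eqref{eq:harnack}. This suggests studying the weights \eqref{eq:def weights} for other Markov semigroups with such an inequality. Our argument works at the single scale $\rho_n$, so that it does not recover the logarithm-free rate that \cite{KS} obtains with unconstrained weights for $1<p<\infty$. It would be interesting to know whether a smoothing scale adapted to the local density of the points gives an equally short proof of that rate with nonnegative weights.

\begin{thebibliography}{99}

\bibitem{BBW}
H.~Berens, P.~L. Butzer, and U.~Westphal, \emph{Representation of fractional powers of infinitesimal generators of semigroups}, Bull. Amer. Math. Soc. \textbf{74} (1968), 191--196.

\bibitem{BCCGST}
L.~Brandolini, C.~Choirat, L.~Colzani, G.~Gigante, R.~Seri, and G.~Travaglini, \emph{Quadrature rules and distribution of points on manifolds}, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) \textbf{13} (2014), 889--923.

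\bibitem{Briol}
F.-X. Briol, C.~J. Oates, M.~Girolami, M.~A. Osborne, and D.~Sejdinovic, \emph{Probabilistic integration: a role in statistical computation?}, Statist. Sci. \textbf{34} (2019), 1--22.

\bibitem{CKP}
T.~Coulhon, G.~Kerkyacharian, and P.~Petrushev, \emph{Heat kernel generated frames in the setting of Dirichlet spaces}, J. Fourier Anal. Appl. \textbf{18} (2012), 995--1066.

\bibitem{EGO}
M.~Ehler, M.~Gr\"af, and C.~J. Oates, \emph{Optimal Monte Carlo integration on closed manifolds}, Stat. Comput. \textbf{29} (2019), 1203--1214. Statement numbers refer to the preprint arXiv:1707.04723.

\bibitem{FG}
H.~G. Feichtinger and K.~Gr\"ochenig, \emph{Iterative reconstruction of multivariate band-limited functions from irregular sampling values}, SIAM J. Math. Anal. \textbf{23} (1992), 244--261.

\bibitem{FP}
H.~G. Feichtinger and I.~Pesenson, \emph{Recovery of band-limited functions on manifolds by an iterative algorithm}, Contemp. Math. \textbf{345} (2004), 137--152.

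\bibitem{FM}
F.~Filbir and H.~N. Mhaskar, \emph{A quadrature formula for diffusion polynomials corresponding to a generalized heat kernel}, J. Fourier Anal. Appl. \textbf{16} (2010), 629--657.

\bibitem{FoGo}
M.~Fornasier and L.~Gori, \emph{Sampling theorems on bounded domains}, arXiv:math/0604624.

\bibitem{KS}
D.~Krieg and M.~Sonnleitner, \emph{Function recovery on manifolds using scattered data}, arXiv:2109.04106.

\bibitem{LY}
P.~Li and S.-T. Yau, \emph{On the parabolic kernel of the Schr\"odinger operator}, Acta Math. \textbf{156} (1986), 153--201.

\bibitem{Mhaskar}
H.~N. Mhaskar, \emph{Approximate quadrature measures on data-defined spaces}, arXiv:1612.02368.

\bibitem{MNW}
H.~N. Mhaskar, F.~J. Narcowich, and J.~D. Ward, \emph{Spherical Marcinkiewicz--Zygmund inequalities and positive quadrature}, Math. Comp. \textbf{70} (2001), 1113--1130.

\bibitem{NSU}
S.~Neumayer, M.~Sch\"afer, and T.~Ullrich, \emph{Random nodes with positive weights: Richter--Tchakaloff rules and optimal positive quadrature}, arXiv:2610.32699.

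\bibitem{PG}
I.~Z. Pesenson and D.~Geller, \emph{Cubature formulas and discrete Fourier transform on compact manifolds}, arXiv:1111.5900.

\bibitem{RS}
A.~Reznikov and E.~B. Saff, \emph{The covering radius of randomly distributed points on a manifold}, Int. Math. Res. Not. IMRN (2016), no.~19, 6065--6094.

\bibitem{SGL}
A.~G. Sorokin, Y.~Guo, and L.-H. Lim, \emph{Optimal Monte Carlo integration on matrix manifolds}, arXiv:2610.16965.

\end{thebibliography}

\end{document}
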